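# AN EXACT CRITERION FOR GENERIC WELL-POSEDNESS OF PERTURBED FARTHEST POINT PROBLEMS IN KÖTHE–BOCHNER SPACES WITH FINITE-DIMENSIONAL FIBRE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a finite-dimensional normed space, $E$ a locally uniformly rotund Köthe function space and $Y=E(X)$; examples are $Y=X$ and $Y=L_r(\mu;X)$, $1<r<\infty$. We consider the problem of maximizing $\|x-z\|^p+J(z)$ over a closed, relatively weakly compact set $Z\subseteq Y$, where $p>1$ and $J$ is upper semicontinuous and bounded above. We prove that each such problem is well-posed for a dense $G_\delta$-set of points $x$ if and only if almost every point of the unit sphere of $X$ is an extreme point of the unit ball. If this condition fails, some convex body in $X$ has a segment of farthest points from every point of an open set. If moreover $E$ is separable and the measure is atomless, even existence fails on an open subset of $Y$. In particular, neither strict convexity nor the Kadec property is necessary for generic well-posedness, and density of the points of local uniform rotundity is not sufficient.

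*Mathematics Subject Classification*: Primary 41A65, 46B20; Secondary 46E40, 49K40, 52A21.

*Key words and phrases*: Perturbed optimization problem, Farthest point, Well-posedness, Extreme point, Monotone transport.

## 1. Introduction

Let $Y$ be a real Banach space and $p\ge1$. We call $(Z,J)$ an *admissible pair* in $Y$ if $Z\subseteq Y$ is nonempty, norm closed and relatively weakly compact, and $J:Z\to\mathbb R$ is upper semicontinuous and bounded above. When $Y$ is reflexive, $Z$ may thus be any nonempty closed bounded set. For $x\in Y$, the problem $\max_J(x,Z)$ asks for a point of $Z$ attaining

$$f(x):=\sup_{z\in Z}\{\|x-z\|^p+J(z)\}. \tag{1.1}$$

For $J\equiv0$ its solutions are the farthest points of $Z$ from $x$. The problem is *generalized well-posed* if every maximizing sequence has a convergent subsequence, whose limit is then a solution. It is *well-posed* if, in addition, the solution is unique.

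Dense existence of farthest points goes back to Edelstein [13] for uniformly convex spaces and to Asplund [1] for reflexive locally uniformly rotund spaces. The perturbation $J$ was introduced by Baranger [3], with applications to optimal control; see also [4]. If $p=1$, $Z$ is weakly compact and $J$ is weakly upper semicontinuous, generic existence needs no assumption on the norm (Lau [19], Cobzaş [8], Augé [2]). An example in [2] shows that this fails for norm continuous $J$. Further results are described in [9, 26].

For $p>1$, Bidaut [5] obtained generic well-posedness in reflexive, strictly convex Kadec spaces. Peng, Li and Yao [23] removed reflexivity by working with admissible pairs. They also stated the two geometric assumptions relative to $(Z,J)$, but when imposed on all pairs their conditions are again strict convexity and the Kadec property.

For nearest points these assumptions are known to be the right ones. A finite-dimensional space has generically unique nearest points in all closed sets exactly when it is strictly convex (Stechkin [24]). Nearest points in all closed sets exist densely exactly in the reflexive Kadec spaces (Lau [20], Konyagin [17]). We know of no corresponding characterization of the norm for problem (1.1), even in dimension three.

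This paper gives such a characterization for all finite-dimensional spaces $X$ and, more generally, for the spaces $E(X)$ of $X$-valued functions, where $E$ is a locally uniformly rotund Köthe space, reflexive or not. Although the question concerns Baire category, the answer is a condition on measure. For $p>1$, all admissible problems in $E(X)$ are generically well-posed if and only if the non-extreme points of the unit sphere of $X$ have surface measure zero (Theorem 4.1). If $E$ is separable and the measure is atomless, the same condition characterizes dense existence of farthest points. The condition allows $E(X)$ to be neither strictly convex nor Kadec. On the other hand, a nowhere dense family of segments of positive area in the sphere of $X$ produces an open set of ill-posed problems.

Sufficiency is deduced from Theorem 3.1, which holds in every Banach space. It requires the Kadec property and strict convexity only at the points where a homothetic copy of one fixed weakly compact set $V$ touches a sphere from inside. The choice $V=\{0\}$ gives [23, Corollary 3.1]. Outside the class $E(X)$ we do not know whether the existence of such a $V$ is necessary.

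Both directions of Theorem 4.1 come from one construction. Given a small open part of the sphere of $X$, monotone transport yields a small convex set that cannot touch the sphere from inside in that part alone. For the Euclidean norm this is closely related to Laczkovich's problem of mapping a set of positive measure onto a cube by a Lipschitz map, recently solved by Gáspár [14] with the help of proximal maps. We claim nothing new about that problem. Here the construction is needed for an arbitrary norm, with no smoothness or curvature assumption.

## 2. Preliminaries

The closed unit ball and the unit sphere of $Y$ are written $\mathbf B_Y$ and $\mathbf S_Y$, and $\mathbf U(x,\rho)$ is the open ball with center $x$ and radius $\rho$. Segments are assumed to have distinct endpoints. We write $\partial g$ for the subdifferential of a convex function $g$, and $\lambda$ for Lebesgue measure.

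**Definition 2.1.** A point $u\in Y$ is called

(i) a *rotund point* if it lies on no segment on which the norm is constant;

(ii) a *Kadec point* if $u_i\to u$ weakly and $\|u_i\|\to\|u\|$ imply $\|u_i-u\|\to0$;

(iii) an *LUR point* if $\|u_i\|\to\|u\|$ and $\|u_i+u\|\to2\|u\|$ imply $\|u_i-u\|\to0$.

An LUR point is both rotund and Kadec. The space is strictly convex, Kadec, or locally uniformly rotund (LUR) when all its points have the respective property. Since $t\mapsto t^p$ is strictly convex and increasing for $p>1$,

$$p>1\ \text{ and }\ \|\cdot\|^p\text{ affine on a segment}\quad\Longrightarrow\quad\|\cdot\|\text{ constant on that segment}. \tag{2.1}$$

Throughout, $X$ is a normed space of finite dimension $m+1\ge2$. (In dimension one $E(X)=E$ is LUR, and [23] applies.) Let $\sigma$ be the surface measure on $\mathbf S_X$ for a fixed Euclidean structure. Its null sets do not depend on that structure, and the cone over a $\sigma$-null set is $\lambda$-null. Let $\Sigma$ be the union of all segments contained in $\mathbf S_X$. The union $\Sigma_\delta$ of those of length at least $\delta>0$ is compact, and $\Sigma=\bigcup_j\Sigma_{1/j}$.

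**Definition 2.2.** $X$ is *almost everywhere strictly convex* if $\sigma$-almost every point of $\mathbf S_X$ is an extreme point of $\mathbf B_X$.

We describe the sphere by charts. Given $a\in\mathbf S_X$, choose linear coordinates $X=\mathbb R^m\times\mathbb R$ with $a=(0,-1)$. Take an open ball $Q\subseteq\mathbb R^m$ about $0$ with $\overline Q\times\{0\}\subseteq\operatorname{int}\mathbf B_X$. The function $y\mapsto\min\{t:(y,t)\in\mathbf B_X\}$ is negative, convex and Lipschitz on $Q$, so it extends from $Q$ to a Lipschitz convex function $g$ on $\mathbb R^m$. On the open neighbourhood $G=Q\times(-\infty,0)$ of $a$ we have

$$(y,t)\in\mathbf B_X\iff t\ge g(y),\qquad (y,t)\in\mathbf S_X\iff t=g(y). \tag{2.2}$$

We call $(G,g)$ a *chart*. The projection of $\mathbf S_X\cap G$ onto $Q$ is bi-Lipschitz.

Let $\mu$ be a nonzero $\sigma$-finite measure. A *Köthe space* over $\mu$ is a Banach space $E$ of classes of measurable functions which contains a strictly positive function and has the ideal property: if $a$ is measurable and $|a|\le|b|$ with $b\in E$, then $a\in E$ and $\|a\|_E\le\|b\|_E$. We fix a strictly positive $e\in E$ with $\|e\|_E=1$. For measurable $X$-valued $u$, put $|u|(\omega)=\|u(\omega)\|_X$. The space $E(X)$ consists of those $u$ with $|u|\in E$, normed by $\|u\|=\big\||u|\big\|_E$.

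*We always assume that $E$ is LUR.* This covers $E=\mathbb R$, for which $E(X)=X$, and $E=L_r(\mu)$ with $1<r<\infty$. It also covers every order continuous Köthe space after a suitable lattice renorming [11], so $E(X)$ need not be reflexive. We use the following standard facts.

(K1) If $0\le a\le b$ in $E$ and $a\ne b$, then $\|a\|_E<\|b\|_E$.

(K2) A norm convergent sequence in $E$ has a subsequence that converges almost everywhere and is dominated by an element of $E$.

(K3) Dominated, almost everywhere convergent sequences converge in norm, and order intervals of $E$ are weakly compact.

Fact (K1) follows from strict convexity and (K2) from completeness. Fact (K3) expresses order continuity, which holds because an LUR space contains no isomorphic copy of $\ell_\infty$; see [12] and [21, Sections 1.a and 1.b]. For a nonempty compact convex set $V\subseteq X$, put

$$\widetilde V=\{v\in E(X):v(\omega)\in e(\omega)V\ \text{a.e.}\}. \tag{2.3}$$

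This is a closed convex subset of a product of order intervals in $E^{m+1}\cong E(X)$, so it is weakly compact.

Two known results will be needed. The first is the theorem of Brenier [6] in the form given by McCann [22].

**Proposition 2.1.** *Let $\nu_0,\nu_1$ be Borel probability measures on $\mathbb R^m$, with $\nu_0$ absolutely continuous. There is a convex function $k:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, finite and differentiable $\nu_0$-almost everywhere, whose gradient carries $\nu_0$ to $\nu_1$.*

**Proposition 2.2.** *Let $\Phi$ be a continuous convex function on a Banach space $Y$, and let $K\subseteq Y$ be nonempty and weakly compact. Then, for a dense set of $y\in Y$,*

$$\sup_{h\in K}\{\Phi(y+th)+\Phi(y-th)-2\Phi(y)\}=o(t)\qquad(t\to0^+). \tag{2.4}$$

Indeed, by [10] there are a reflexive space $R$ and a bounded operator $T:R\to Y$ with $K\subseteq T(\mathbf B_R)$. For any $y_0$, the convex function $\Phi(y_0+T\,\cdot)$ is Fréchet differentiable at points $w$ arbitrarily near $0$ (see [12]), and $y=y_0+Tw$ satisfies (2.4). The same factorization is used in [23].

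## 3. Generic Well-posedness Results

In this section $Y$ is an arbitrary Banach space, $(Z,J)$ is admissible and $p\ge1$. Write $\varphi=\|\cdot\|^p$. The function $f$ in (1.1) is convex and continuous. Let $F_{Z,J}(x)$ be the solution set of $\max_J(x,Z)$, and for $\eta>0$ let

$$Z(x,\eta)=\{z\in Z:\varphi(x-z)+J(z)>f(x)-\eta\}.$$

Since $\varphi$ is Lipschitz on bounded sets,

$$Z(x',\eta/2)\subseteq Z(x,\eta)\quad\text{for all }x'\text{ sufficiently near }x. \tag{3.1}$$

The first lemma is standard.

**Lemma 3.1.** *The points $x$ at which $\max_J(x,Z)$ is well-posed form a $G_\delta$-set. So do the points at which it is generalized well-posed.*

*Proof.* By completeness of $Z$ and upper semicontinuity of $J$, the problem is well-posed exactly when, for each $j$, some $Z(x,\eta)$ has diameter less than $1/j$.

It is generalized well-posed exactly when, for each $j$, some $Z(x,\eta)$ is covered by finitely many balls of radius $1/j$. Indeed, this condition makes every maximizing sequence totally bounded, and if it fails for some $j$, a $1/j$-separated maximizing sequence can be chosen inductively.

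For fixed $j$, both conditions are open in $x$ by (3.1). ∎

**Definition 3.1.** Let $V\subseteq Y$ be nonempty. A point $u\in Y$ is a *contact point* for $V$ if there are $v\in V$ and $c>0$ such that

$$\|u+c(v'-v)\|\le\|u\|\quad\text{for each }v'\in V. \tag{3.2}$$

The set of contact points is denoted by $\operatorname{Con}(V)$.

Thus (3.2) says that a homothetic copy of $V$ lies in $\|u\|\mathbf B_Y$ and contains $u$. The set $\operatorname{Con}(V)$ is invariant under positive scalars, and $\operatorname{Con}(tV)=\operatorname{Con}(V)$ for $t>0$.

**Lemma 3.2.** *Let $V\subseteq Y$ be nonempty and weakly compact. For a dense set of $x\in Y$, the following assertions both hold.*

(a) *If a maximizing sequence $\{z_i\}$ of $\max_J(x,Z)$ converges weakly to $z\in Y$, then $\|x-z_i\|\to\|x-z\|$ and $x-z\in\operatorname{Con}(V)$.*

(b) *If $z,z'\in F_{Z,J}(x)$ are distinct, then $\varphi$ is affine on $[x-z,x-z']$.*

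*Proof.* Fix $x_0\in Y$ and $\varepsilon>0$. After scaling, we may suppose that $V\subseteq\varepsilon\mathbf B_Y$. The function

$$\Phi(y)=\sup_{v\in V}f(y+v)=\sup_{v\in V,\ z\in Z}\{\varphi(y+v-z)+J(z)\}$$

is convex and continuous. By Krein's theorem, $H=\overline{\operatorname{conv}}(V-Z)$ is weakly compact. Choose $y\in\mathbf U(x_0,\varepsilon)$ satisfying (2.4) with $K=H-H$, and fix $\xi\in\partial\Phi(y)$.

Consider any sequence $(v_i,z_i)\in V\times Z$ that converges weakly to some $(v,z)\in V\times Y$ and satisfies

$$\varepsilon_i:=\Phi(y)-\varphi(u_i)-J(z_i)\to0,\qquad\text{where }u_i=y+v_i-z_i. \tag{3.3}$$

Put $u=y+v-z$ and choose $\xi_i\in\partial\varphi(u_i)$. For $h\in K$ and $t>0$,

$$t\langle\xi_i,h\rangle\le\varphi(u_i+th)-\varphi(u_i)\le\Phi(y+th)-\Phi(y)+\varepsilon_i,$$

while $-t\langle\xi,h\rangle\le\Phi(y-th)-\Phi(y)$. Add these inequalities, divide by $t$, and let first $i\to\infty$ and then $t\to0^+$. Since $K$ is symmetric, (2.4) gives

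$$\eta_i:=\sup_{h\in K}|\langle\xi_i-\xi,h\rangle|\to0.$$

For every $w\in y+H$ we have $w-u_i\in K$, and hence

$$\varphi(w)-\varphi(u_i)\ge\langle\xi_i,w-u_i\rangle\ge\langle\xi,w-u_i\rangle-\eta_i.$$

So $\{u_i\}$ is a minimizing sequence of $\varphi-\xi$ on $y+H$. By weak lower semicontinuity,

$$u\text{ minimizes }\varphi-\xi\text{ on }y+H,\qquad\text{and}\qquad\varphi(u_i)\to\varphi(u). \tag{3.4}$$

In particular $J(z_i)\to\Phi(y)-\varphi(u)$. For every $v'\in V$, it follows that

$$\Phi(y)\ge f(y+v')\ge\liminf_i\{\varphi(y+v'-z_i)+J(z_i)\}\ge\varphi(u+v'-v)+\Phi(y)-\varphi(u).$$

This gives (3.2) with $c=1$. Taking also $v'=v$, we obtain

$$u\in\operatorname{Con}(V)\qquad\text{and}\qquad f(y+v)=\Phi(y). \tag{3.5}$$

By the Eberlein–Šmulian theorem, at least one such sequence exists. Fix its limit $v$ and put $x=y+v$, so that $\|x-x_0\|<2\varepsilon$ and $f(x)=\Phi(y)$. If $\{z_i\}$ is now any weakly convergent maximizing sequence of $\max_J(x,Z)$, then $(v,z_i)$ satisfies (3.3). Thus (3.4) and (3.5) give (a). Applied to constant sequences, (3.4) shows that $x-z$ minimizes $\varphi-\xi$ on the convex set $y+H$ for every $z\in F_{Z,J}(x)$. This gives (b). ∎

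**Theorem 3.1.** *Let $Y$ be a Banach space containing a nonempty weakly compact set $V$ all of whose contact points are Kadec points. Let $(Z,J)$ be any admissible pair in $Y$.*

(i) *For $p\ge1$, the points $x$ at which $\max_J(x,Z)$ is generalized well-posed form a dense $G_\delta$-subset of $Y$.*

(ii) *If all contact points for $V$ are also rotund and $p>1$, the points at which it is well-posed form a dense $G_\delta$-subset of $Y$.*

*Proof.* By Lemma 3.1, only density is in question. Let $x$ be as in Lemma 3.2. Every maximizing sequence has a weakly convergent subsequence, and this converges in norm by (a). This proves (i). In case (ii), suppose that $z\ne z'$ are solutions. By (b) and (2.1), $x-z$ is not rotund. But $x-z\in\operatorname{Con}(V)$ by (a), a contradiction. ∎

## 4. Characterization Results

We first construct sets whose contact with the sphere of $X$ can be controlled. The proof of the next lemma is a form of the comparison principle for the Monge–Ampère equation (see [15]). Inequality (4.1) is the one underlying Toland's duality [25].

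**Lemma 4.1.** *Let $g:\mathbb R^m\to\mathbb R$ be convex and $L$-Lipschitz, $O\subseteq\mathbb R^m$ bounded and open, and $\Delta\subseteq\mathbb R^m$ a closed ball about $0$. There is an $L$-Lipschitz function $k:\Delta\to\mathbb R$ with $k(0)=0$ and the following property. If $y\in\mathbb R^m$, $\tau>0$ and $\tau^m\lambda(\Delta)>\lambda(O)$, then*

$$q(v)=\tau^{-1}g(y+\tau v)-k(v)$$

*attains its maximum over $\Delta$ at some point $v$ with $y+\tau v\notin O$.*

*Proof.* We may assume that $O\ne\emptyset$. Let $\nu$ be the image under $\nabla g$ of normalized Lebesgue measure on $O$. By Proposition 2.1, there is a convex function $k$ whose gradient carries normalized Lebesgue measure on $\Delta$ to $\nu$. It is finite on the interior of $\Delta$, where its gradient is almost everywhere bounded by $L$. Extend it from the interior to an $L$-Lipschitz convex function on $\Delta$, and subtract $k(0)$.

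Suppose that every maximizer $v$ of $q$ satisfies $y+\tau v\in O$. By compactness there is $\alpha<\max q$ such that the compact set $D=\{v\in\Delta:q(v)\ge\alpha\}$ satisfies $y+\tau D\subseteq O$. By continuity, $\lambda(D)>0$. The set $C=\bigcup_{v\in D}\partial g(y+\tau v)$ is compact, and the definition of $\nu$ gives

$$\nu(C)\ge\tau^m\lambda(D)/\lambda(O).$$

Let $v'$ be an interior point of $\Delta$ at which $\xi=\nabla k(v')$ exists and belongs to $C$. Then $\xi\in\partial g(y+\tau v)$ for some $v\in D$, so

$$\frac{g(y+\tau v')-g(y+\tau v)}{\tau}\ge\langle\xi,v'-v\rangle\ge k(v')-k(v). \tag{4.1}$$

Thus $q(v')\ge q(v)$, and $v'\in D$. Since $\nu$ is also the distribution of $\nabla k$, we get $\nu(C)\le\lambda(D)/\lambda(\Delta)$. The two estimates imply $\tau^m\lambda(\Delta)\le\lambda(O)$, contrary to assumption. ∎

**Lemma 4.2.** *There are constants $\kappa,\rho_0>0$, depending only on $X$ and $\sigma$, with the following property. For every relatively open $O\subseteq\mathbf S_X$ there is a nonempty compact convex set $W\subseteq\mathbf B_X$ such that, whenever*

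$$\kappa\,\sigma(O)^{1/m}<\tau\le\rho_0, \tag{4.2}$$

*every translate of $\tau W$ that lies in $\mathbf B_X$ and meets $\mathbf S_X$ also meets $\mathbf S_X\setminus O$.*

*Proof.* Cover $\mathbf S_X$ by charts $(G_i,g_i)$, $1\le i\le N$, and let $L$ be a common Lipschitz constant of the $g_i$. Choose $\rho_0$ so that every closed ball of radius $2\rho_0$ centered on $\mathbf S_X$ lies in some $G_i$. Choose a closed ball $\Delta\subseteq\mathbb R^m$ about $0$ so small that, in each of the $N$ coordinate systems, the graph of every $L$-Lipschitz function on $\Delta$ vanishing at $0$ lies in $N^{-1}\mathbf B_X$.

Given $O$, let $O_i\subseteq\mathbb R^m$ be the projection of $O\cap G_i$ in the $i$-th chart. It is bounded and open, and $\lambda(O_i)\le M\sigma(O)$ with $M$ independent of $O$. With $\kappa=(M/\lambda(\Delta))^{1/m}$, condition (4.2) implies $\tau^m\lambda(\Delta)>\lambda(O_i)$ for all $i$. Let $k_i$ be given by Lemma 4.1 for $g_i$, $O_i$ and $\Delta$, and let $\Gamma_i\subseteq X$ be its graph in the $i$-th coordinates. Put

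$$W=\operatorname{conv}(\Gamma_1+\dots+\Gamma_N)\subseteq\mathbf B_X.$$

Suppose that $\tau$ satisfies (4.2) and that $a+\tau W\subseteq\mathbf B_X$ meets $\mathbf S_X$. By convexity of the norm, there are $\gamma_j\in\Gamma_j$ with $u=a+\tau\sum_j\gamma_j\in\mathbf S_X$. Choose $i$ with $u+2\rho_0\mathbf B_X\subseteq G_i$. The set $P=u+\tau(\Gamma_i-\gamma_i)$ contains $u$ and lies in $(a+\tau W)\cap G_i$. In the $i$-th coordinates, for suitable $(y,t)$,

$$P=\{(y+\tau v,\ t+\tau k_i(v)):v\in\Delta\}.$$

By (2.2), $\tau^{-1}g_i(y+\tau v)-k_i(v)\le t/\tau$ on $\Delta$, with equality exactly when the corresponding point of $P$ lies on $\mathbf S_X$. Equality occurs because $u\in P$. By Lemma 4.1, it occurs at some $v$ with $y+\tau v\notin O_i$. The corresponding point of $P$ lies in $\mathbf S_X\setminus O$. ∎

We apply Lemma 4.2 twice: first to keep contact points away from a null set, and then to force them into a set of positive measure.

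**Lemma 4.3.** *If $X$ is almost everywhere strictly convex, there is a nonempty compact convex set $V\subseteq X$ all of whose contact points are rotund.*

*Proof.* For $j\ge1$, choose a relatively open set $O_j\subseteq\mathbf S_X$ that contains all non-extreme points of $\mathbf S_X$ and satisfies $\kappa\sigma(O_j)^{1/m}<4^{-j}$. Let $W_j$ be the set given by Lemma 4.2, and define the compact convex set

$$V=\sum_{j=1}^\infty2^{-j}W_j.$$

Suppose that $u\in\operatorname{Con}(V)$ is not rotund. Then $u\ne0$, so we may assume that $\|u\|=1$. There are $v\in V$, $c>0$ and a segment $[u,u']\subseteq\mathbf S_X$ with $u+c(V-v)\subseteq\mathbf B_X$. By convexity,

$$\tfrac12(u+u')+\tfrac c2(V-v)\subseteq\mathbf B_X.$$

Replacing $u$ by this midpoint and $c$ by $c/2$, we may assume that $u$ is not extreme.

Write $v=\sum_j2^{-j}w_j$ with $w_j\in W_j$. Fix $j$ so large that $\tau=c2^{-j-1}$ satisfies $4^{-j}<\tau\le\rho_0$. Since $2^{-j}(W_j-w_j)\subseteq V-v$,

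$$u+2\tau(W_j-w_j)\subseteq\mathbf B_X.$$

The set $P=u+\tau(W_j-w_j)$ therefore lies in $\mathbf B_X$ and contains $u$. Any other point $u+\tau d$ of $P$ is the midpoint of the segment $[u,u+2\tau d]\subseteq\mathbf B_X$. Thus no point of $P$ is extreme, and $\emptyset\ne P\cap\mathbf S_X\subseteq O_j$. This contradicts Lemma 4.2. ∎

**Lemma 4.4.** *Let $T\subseteq\mathbf S_X$ be compact with $\sigma(T)>0$. There are a compact convex set $Z_0\subseteq X$ and a ball $\mathbf U(a,\rho)$ such that every $x\in\mathbf U(a,\rho)$ has a farthest point $z\in Z_0$ with $z\ne x$ and $(x-z)/\|x-z\|\in T$.*

*Proof.* By the Lebesgue density theorem in a chart, there is $a\in T$ such that the relatively open sets

$$O_\rho=(\mathbf S_X\cap\mathbf U(a,4\rho))\setminus T$$

satisfy $\sigma(O_\rho)=o(\rho^m)$ as $\rho\to0^+$. Fix $0<\rho<\min\{1/4,\rho_0/2\}$ with $\kappa\sigma(O_\rho)^{1/m}<\rho/2$. Let $W$ be given by Lemma 4.2 for $O_\rho$, and put $Z_0=-\rho W$.

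Let $x\in\mathbf U(a,\rho)$ and $R=\max_{z\in Z_0}\|x-z\|$. For $z\in Z_0$ we have $\|x-z-a\|<2\rho$. Hence $|R-1|<2\rho$ and

$$\Big\|\frac{x-z}{R}-a\Big\|\le|1-R|+\|x-z-a\|<4\rho.$$

The set $(x-Z_0)/R$ thus lies in $\mathbf B_X\cap\mathbf U(a,4\rho)$ and meets $\mathbf S_X$. It is a translate of $\tau W$ with $\tau=\rho/R\in(\rho/2,2\rho)$, so (4.2) holds. It therefore contains a point $(x-z)/R$ of $\mathbf S_X\setminus O_\rho$. This point belongs to $T$, and $\|x-z\|=R$. ∎

We now pass to $E(X)$. Part (i) of the next lemma is a pointwise version of a familiar argument; compare [16].

**Lemma 4.5.** (i) *If $u\in E(X)$ and $u(\omega)$ is rotund in $X$ for almost every $\omega$, then $u$ is an LUR point of $E(X)$.*

(ii) *If $V\subseteq X$ is nonempty, compact and convex, and $u\in\operatorname{Con}(\widetilde V)$, then $u(\omega)\in\operatorname{Con}(V)$ almost everywhere.*

*Proof.* (i) Suppose that $\|u_i\|\to\|u\|$ and $\|u_i+u\|\to2\|u\|$. Since

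$$\|u_i+u\|\le\big\||u_i|+|u|\big\|_E\le\|u_i\|+\|u\|$$

and $E$ is LUR, we have $|u_i|\to|u|$ in $E$. The midpoints $w_i=(u_i+u)/2$ satisfy the same two hypotheses, because $2\|w_i+u\|\ge3\|u_i+u\|-2\|u_i\|$. Hence also $|w_i|\to|u|$ in $E$.

By (K2), along a subsequence both convergences hold almost everywhere and $\{|u_i|\}$ is dominated. For almost every $\omega$, this subsequence of $\{u_i(\omega)\}$ is bounded, and each of its cluster points $b$ satisfies

$$\|b\|=\|u(\omega)\|=\|(b+u(\omega))/2\|.$$

Rotundity gives $b=u(\omega)$. So the subsequence converges to $u$ almost everywhere, and in norm by (K3). The argument applies to every subsequence, which proves (i).

(ii) Let $v\in\widetilde V$ and $c>0$ be as in (3.2). Fix $b\in V$ and put

$$S=\{\omega:\|u(\omega)+c(e(\omega)b-v(\omega))\|>\|u(\omega)\|\}.$$

Let $v'=eb$ on $S$ and $v'=v$ elsewhere. Then $v'\in\widetilde V$, and (3.2) and (K1) force $\mu(S)=0$. Let $b$ run through a countable dense subset of $V$. It follows that, for almost every $\omega$, the point $u(\omega)$ satisfies (3.2) for $V$, with base point $v(\omega)/e(\omega)$ and constant $ce(\omega)$. ∎

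**Lemma 4.6.** *Suppose that $\sigma(\Sigma)>0$.*

(i) *There are a convex body $Z_1\subseteq X$, a ball $\mathbf U(a,\rho)$ and $\delta>0$ such that, for each $x\in\mathbf U(a,\rho)$, the farthest points of $Z_1$ from $x$ include a segment of length at least $\delta$.*

(ii) *The farthest point problem for $\widetilde Z_1$ is well-posed at no point of the ball $\mathcal U=\mathbf U(ea,\rho/2)\subseteq E(X)$.*

(iii) *If $E$ is separable and $\mu$ is atomless, some nonempty closed subset of $\widetilde Z_1$ has no farthest point from any point of $\mathcal U$.*

*Proof.* (i) Choose $\delta$ with $\sigma(\Sigma_\delta)>0$, apply Lemma 4.4 to $T=\Sigma_\delta$, and put $Z_1=Z_0+\mathbf B_X$. Let $x\in\mathbf U(a,\rho)$ and let $z$ be the farthest point given by that lemma. Then $x-z=Rb$, where $R=\|x-z\|$ and $b$ lies on a segment $I\subseteq\mathbf S_X$ of length at least $\delta$. All points of $Z_1$ are within distance $R+1$ of $x$. For $b'\in I$,

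$$\|x-(z-b')\|=\|Rb+b'\|=R+1.$$

So $z-I$ consists of farthest points.

(ii) Call $x\in E(X)$ *elementary* if $x/e$ takes finitely many values. Such functions are dense by (K3). For an elementary $x\in\mathcal U$, put $S_x=\{\omega:x(\omega)/e(\omega)\in\mathbf U(a,\rho)\}$. Off $S_x$ we have $|x-ea|\ge\rho e$, so $\|e-e1_{S_x}\|_E<1/2$. Therefore

$$\|e1_{S_x}\|_E>1/2. \tag{4.3}$$

By (i), we can choose elementary $z^0,z^1\in\widetilde Z_1$ with $|z^0-z^1|\ge\delta e$ on $S_x$, such that $z^0/e$ and $z^1/e$ are pointwise farthest from $x/e$ in $Z_1$. For measurable $S\subseteq S_x$, let $z_S$ equal $z^1$ on $S$ and $z^0$ elsewhere. Every $z_S$ is a farthest point of $\widetilde Z_1$ from $x$, and

$$\|z_S-z_{S'}\|\ge\delta\,\|e1_{S\triangle S'}\|_E. \tag{4.4}$$

Thus, at a dense set of points of $\mathcal U$, the solution set has diameter greater than $\delta/2$. By (3.1), well-posedness at a point of $\mathcal U$ would make all nearby solution sets smaller than this. This proves (ii).

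(iii) For an elementary $x\in\mathcal U$, use (4.3) to choose a positive functional $e^*\in E^*$ of norm one with $e^*(e1_{S_x})>1/2$. By (K3), $\nu(S)=e^*(e1_S)$ is a finite measure. It is absolutely continuous with respect to $\mu$, hence atomless. Successive halving gives sets $S_j\subseteq S_x$ with $\nu(S_j\triangle S_l)=\nu(S_x)/2>1/4$ for $j\ne l$. By (4.4), $x$ has infinitely many farthest points in $\widetilde Z_1$ at mutual distances greater than $\delta/4$.

Choose elementary $x_i\in\mathcal U$ such that every tail of $\{x_i\}$ is dense in $\mathcal U$. An open ball of radius $\delta/8$ contains at most one of the farthest points just constructed for $x_i$. So we can choose inductively a farthest point $z_i\in\widetilde Z_1$ from $x_i$ with $\|z_i-z_j\|\ge\delta/8$ for $j<i$. Fix $b\in Z_0$ and put

$$z_i'=(1-t_i)z_i+t_i\,eb,$$

where $0<t_i<1$, $t_i\to0$ and $\|z_i'-z_i\|\le\delta/32$. The set $Z=\{z_i':i\ge1\}\subseteq\widetilde Z_1$ is $\delta/16$-separated, hence closed.

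Let $d(x)=\sup_{z\in\widetilde Z_1}\|x-z\|$, a $1$-Lipschitz function, and fix any $x\in\mathcal U$. Choose a measurable $\mathbf S_X$-valued function $w$ with $x-eb=|x-eb|\,w$. Then $e(b-w)\in\widetilde Z_1$ and $|x-e(b-w)|=|x-eb|+e$. By (K1), $\|x-eb\|<d(x)$, and consequently $\|x-z_i'\|<d(x)$ for all $i$. On the other hand,

$$\|x-z_i'\|\ge d(x_i)-\|x-x_i\|-\|z_i-z_i'\|,$$

and the right side tends to $d(x)$ along a subsequence for which $x_i\to x$. So $\sup_i\|x-z_i'\|=d(x)$, and the supremum is not attained. ∎

The last lemma, an elementary estimate of Alexandrov–Bakelman–Pucci type, will give an almost everywhere result in $X$.

**Lemma 4.7.** *Let $(Z,J)$ be admissible in $X$, $p\ge1$, and $A\subseteq X$ compact. Then the set $A'=\{x-z:x\in A,\ z\in F_{Z,J}(x)\}$ has outer Lebesgue measure at least $\lambda(A)$.*

*Proof.* Choose $z_i\in Z$ so that $\{(z_i,J(z_i))\}$ is dense in the graph of $J$. The functions $f_N(x)=\max_{i\le N}\{\varphi(x-z_i)+J(z_i)\}$ increase to $f$, uniformly on $A$ by Dini's theorem.

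Fix $N$, and let $A_i$ consist of those $x\in A$ for which $i$ is the least index attaining $f_N(x)$. The Borel sets $A_i-z_i$ are pairwise disjoint. Indeed, if $u+z_i\in A_i$ and $u+z_j\in A_j$ with $i<j$, then, writing $h=z_i-z_j$,

$$\varphi(u)+J(z_i)\ge\varphi(u+h)+J(z_j),\qquad\varphi(u)+J(z_j)>\varphi(u-h)+J(z_i).$$

The sum of these inequalities contradicts convexity. Thus $A_N'=\bigcup_{i\le N}(A_i-z_i)$ has measure $\lambda(A)$.

Since $A$ and $Z$ are compact, $J$ is upper semicontinuous and $f_N\to f$ uniformly on $A$, any sequence of points taken from the sets $A_N'$ with $N\to\infty$ has a cluster point in $A'$. So every open set containing $A'$ contains $A_N'$ for large $N$, and has measure at least $\lambda(A)$. ∎

We can now give the characterization.

**Theorem 4.1.** *Let $X$ be a normed space with $2\le\dim X<\infty$, let $E$ be an LUR Köthe space over a nonzero $\sigma$-finite measure $\mu$, and let $p>1$. The following assertions are equivalent.*

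(i) *$X$ is almost everywhere strictly convex.*

(ii) *The union of the segments contained in $\mathbf S_X$ has surface measure zero.*

(iii) *$E(X)$ contains a nonempty weakly compact set all of whose contact points are rotund Kadec points.*

(iv) *For every admissible pair $(Z,J)$ in $E(X)$, the points $x$ at which $\max_J(x,Z)$ is well-posed form a dense $G_\delta$-subset of $E(X)$.*

(v) *For every admissible pair $(Z,J)$ in $X$, the problem $\max_J(x,Z)$ is well-posed for Lebesgue almost every $x\in X$.*

(vi) *Every convex body in $X$ has a unique farthest point from each point of some dense subset of $X$.*

*They imply the next two assertions, and are equivalent to each of them when $E$ is separable and $\mu$ is atomless.*

(vii) *For every admissible pair in $E(X)$, the problem with exponent $1$ is generalized well-posed on a dense $G_\delta$-subset of $E(X)$.*

(viii) *Every nonempty closed, relatively weakly compact subset of $E(X)$ has a farthest point from each point of some dense subset of $E(X)$.*

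*Proof.* Every non-extreme point of $\mathbf S_X$ belongs to $\Sigma$, so (ii) implies (i). Assume (i), and take $V$ from Lemma 4.3. The set $\widetilde V$ is weakly compact, and its contact points are LUR points by Lemma 4.5. This gives (iii). Theorem 3.1(ii) shows that (iii) implies (iv). For $J\equiv0$ the maximizing sequences do not depend on the exponent, so Lemma 4.6(ii) shows that (iv) implies (ii). Hence (i)–(iv) are equivalent.

Assume (ii), and suppose that (v) fails for some $(Z,J)$. Since $Z$ is compact, the problem is ill-posed exactly where it has more than one solution. This set is Borel by Lemma 3.1, and the convex function $f$ is differentiable almost everywhere. So there is a compact set $A$ with $\lambda(A)>0$, at each point of which $f$ is differentiable and the solution is not unique.

For $x\in A$ and $z\in F_{Z,J}(x)$, the function $\varphi(\cdot-z)+J(z)$ lies below $f$ and agrees with it at $x$. Therefore $\partial\varphi(x-z)=\{Df(x)\}$. If $z'$ is another solution, $\varphi$ has a common subgradient at $x-z$ and $x-z'$, so it is affine between them. By (2.1), $x-z$ belongs to the cone over $\Sigma$, which is $\lambda$-null. This contradicts Lemma 4.7. Thus (ii) implies (v). Clearly (v) implies (vi), and (vi) implies (ii) by Lemma 4.6(i).

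Finally, (iii) implies (vii) by Theorem 3.1(i), and (vii) implies (viii) on taking $J\equiv0$. If $E$ is separable and $\mu$ is atomless, (viii) implies (ii) by Lemma 4.6(iii). ∎

In dimension two, condition (ii) is just strict convexity. The following norms show that it is strictly weaker in dimension three.

**Example 4.1.** Let $\Theta$ be a closed symmetric subset of the Euclidean unit circle that spans $\mathbb R^2$. Put $D=\operatorname{conv}\Theta\times[-1,1]$, and let $\{\xi_i\}_{i\ge1}$ be dense in the polar body $D^\circ$. Let $X_\Theta$ be $\mathbb R^2\times\mathbb R$ with the norm given by

$$\|(y,t)\|^2=\sum_{i=1}^\infty2^{-i}\max\{\|y\|_2,\ |\xi_i(y,t)|\}^2.$$

We claim that $\Sigma=\Theta\times[-1,1]$. The norm equals $1$ on this set, which gives one inclusion.

For the other, let $a=(y,t)$ be a point of the unit sphere outside $\Theta\times[-1,1]$. Then $\xi(a)>\|y\|_2$ for some $\xi\in D^\circ$. Otherwise we would have $\|y\|_2=\|a\|=1$ and $a\in D$, forcing $a\in\Theta\times[-1,1]$. The functionals with this property thus include a nonempty open subset of $D^\circ$. Given a segment $I$ containing $a$, some $\xi_i$ among them is nonconstant on $I$. The $i$-th term of the sum is then strictly convex along $I$ near $a$, and the other terms are convex. Hence the norm is not constant on $I$, and $a\notin\Sigma$.

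It follows that $X_\Theta$ satisfies (ii) exactly when $\Theta$ has length zero.

**Corollary 4.1.** *Let $Y=L_2([0,1];X_\Theta)$, which is isomorphic to a Hilbert space. Then $Y$ is neither strictly convex nor Kadec, and the following assertions hold.*

(i) *If $\Theta$ has length zero, then for every $p>1$, every nonempty closed bounded $Z\subseteq Y$ and every upper semicontinuous $J:Z\to\mathbb R$ bounded above, $\max_J(x,Z)$ is well-posed on a dense $G_\delta$-subset of $Y$.*

(ii) *If $\Theta$ is nowhere dense and has positive length, then the LUR points are dense in $Y$, but some nonempty closed bounded set has no farthest point from any point of an open ball.*

*Proof.* Take $\theta\in\Theta$, and let $r_i$ be the Rademacher functions. The unit vectors $(\theta,r_i)$ converge weakly, but not in norm, to the unit vector $(\theta,0)$. The latter is also the midpoint of the unit vectors $(\theta,\pm1)$. So $Y$ is neither Kadec nor strictly convex.

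Since $Y$ is reflexive, (i) follows from Theorem 4.1. In (ii), the cone over $\Theta\times[-1,1]$ is nowhere dense in $X_\Theta$. The simple functions with rotund values are therefore dense in $Y$, and they are LUR points by Lemma 4.5(i). The required set is supplied by Lemma 4.6(iii). ∎

Both cases occur with $\Theta$ a Cantor set, so the topological type of $\Sigma$ does not decide the question. Moreover, by Konyagin's theorem [17], the spaces in case (i) contain closed sets for which nearest points fail to exist densely, although all their farthest point problems are generically well-posed.
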